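\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Rad}{\mathcal R}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rate-limited subspace clustering:\\ the exact number of bits per data point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace clustering is often performed on compressed data. The standard guarantees concern linear projection to a dimension at least as large as the dimension $d$ of the subspaces. We determine the limit of \emph{all} compression schemes chosen independently of the data, including nonlinear, randomized, and computationally unbounded ones. For $N$ points from the semi-random model, with a fixed number of subspaces, affinities at most $\kappa$, and noise level $\sigma$, error-free clustering has a sharp threshold at
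\[
B^\star=(1+\sigma^2)\sqrt{\frac{2d\log N}{1-\kappa^2}}\qquad\text{nats per point.}
\]
This holds in ambient dimension $m\gg d$, for $N\gg d\log d$ and $\log N\ll d$. Above the threshold, a polynomial-time scheme succeeds. Below it, every scheme fails on some arrangement of subspaces with probability tending to one, even if the decoder is told the subspaces. We also find the optimal exponent of the clustering error, and show that $B^\star$ is the exact budget required under non-interactive local differential privacy. The converse rests on a new reverse hypercontractive inequality for averages of a function over a random subspace.
\end{abstract}

\section{Introduction}

Many data sets consist of points in $\R^m$ that lie close to a few linear subspaces of much lower dimension $d$. Subspace clustering is the task of sorting the points by subspace without knowing the subspaces \cite{vidal}. To save storage and computation, or to protect privacy, each point is often compressed on acquisition, by a mechanism fixed before any data were seen.

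Heckel, Tschannen, and B\"olcskei \cite{htb} asked how much compression subspace clustering tolerates. They considered random projection to $\R^p$. They proved that three standard algorithms produce graphs without false connections if $p$ is of order $d$, up to logarithmic factors, and the subspaces are nearly orthogonal. Since a projection with $p\le d$ maps every subspace onto all of $\R^p$, they regarded $d$ as the limit. Later work covers further noise models, algorithms, and random matrices \cite{wws,ligu,xlg,jlg}. It also keeps the subspaces intact and therefore retains at least $d$ real numbers per point.

This leaves the underlying question open. How much must be retained of each point if the compression may be an arbitrary map? We answer it, including the leading constant.

\paragraph{Formal problem statement and contributions.}
An \emph{encoder} is a Markov kernel $Q(du\,|\,y)$ from $\R^m$ to a standard Borel space. It has \emph{rate} $B$ if there is a probability measure $\pi$ with
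\begin{equation}\label{eq:rate}
Q(\cdot\,|\,y)\le e^B\pi(\cdot)\qquad\text{for all }y\in\R^m .
\end{equation}
Every encoder that outputs at most $B/\log 2$ bits has rate $B$, with $\pi$ uniform. The least admissible $B$ is known as the maximal leakage \cite{iwk}.

A \emph{scheme of rate $B$} draws a random seed, independently of the data and of unlimited size. The seed determines encoders $Q_1,\dots,Q_N$ of rate $B$, which are applied independently to the points $y_1,\dots,y_N$. A decoder sees the seed and the $N$ messages and outputs a clustering. Random projection followed by storage in finite precision is such a scheme. So is any hash function, quantizer, or feature map with finite-precision output that was not fitted to the subspaces at hand.

We show that the smallest achievable fraction of misclustered points is $e^{-(1+o(1))\Gamma}$, where
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{1-\kappa^2}{(1+\sigma^2)^2}\cdot\frac{B^2}{2d},
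\end{equation}
and that it drops to zero when $\Gamma$ passes $\log N$. Thus the information needed per point grows like $\sqrt{d\log N}$ and does not depend on $m$. Any fixed affinity below one and any fixed noise level are allowed. The guarantee concerns the clustering itself, rather than the absence of false connections.

The closest earlier work is in communication complexity. In the vector-in-subspace problem, one party holds a vector, and the other knows a subspace of half the ambient dimension and must decide whether the vector lies in it or in its orthogonal complement. At constant error probability, one-way communication of order $\sqrt d$ is sufficient \cite{raz} and necessary \cite{gkkrw}; see also \cite{gs}. Klartag and Regev \cite{kr} analyzed this problem by applying hypercontractivity to the Radon transform. Quadratic growth in the number of bits also appears in the Fisher information bounds of \cite{bho}. The survival of covariance information under random projection is studied in \cite{lm,sao}.

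The scale $\sqrt d$ is therefore known for classifying a single point when the subspaces are given. These results hold up to constant factors, and such a factor in $B$ changes an error probability near $1/N$ by a power of $N$. Our main contribution is a lower bound on this small probability that has the right exponent for every encoder. Moreover, it holds for \emph{typical} subspaces and not only on average. This is essential because the subspaces and the seed are shared by all points.

\paragraph{Notation.}
We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms, $x\wedge y$ and $x\vee y$ for minimum and maximum, and $[N]=\{1,\dots,N\}$. The traceless part of a $p\times p$ matrix $A$ is $A^\circ=A-(\tr A/p)I$. A Gaussian vector or matrix has i.i.d.\ $\mathcal N(0,1)$ entries. For a function $F$ on $\R^m$, $\E F$ and $\|F\|_q$ refer to a Gaussian argument. For a positive random variable, $\|X\|_\alpha=(\E X^\alpha)^{1/\alpha}$ for all $\alpha\ne0$. The symbol $\E_a$ averages over $a$ only. Logarithms are natural, $f\ll g$ means $f/g\to0$, and ``whp'' means with probability tending to one.

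\section{The encoder and the decoder}\label{sec:alg}

The optimal scheme projects to a dimension $p$ somewhat larger than $B$ and then spends much less than one bit per coordinate. Put $n=\lfloor N/2\rfloor\wedge d^2$ and choose $p$ with
\begin{equation}\label{eq:p}
B\ll p\ll d,\qquad p^2\log d\ll nB^2/d .
\end{equation}
This is possible whenever $B\ll d$ and $N\gg d\log d$. Set $J=\lfloor B/\log d\rfloor$ and $\rho=2B/p$.

\medskip
\noindent{\bf The encoder:} The seed consists of a Gaussian matrix $\Phi\in\R^{p\times m}$ and independent Gaussian vectors $g_{i,j,v}\in\R^p$, $i\in[N]$, $j\in[J]$, $v\in[d]$.

{\bf Step 1:} Compute $\Phi y_i$.

{\bf Step 2:} For each $j\in[J]$, store $u_{ij}=\arg\max_{v\in[d]}\ip{g_{i,j,v}}{\Phi y_i}$.

\medskip
\noindent{\bf The decoder:} Given the number of subspaces $L$, proceed as follows.

{\bf Step 1:} Form $\hat x_i=J^{-1/2}\sum_j g_{i,j,u_{ij}}$ and $W_i=(\hat x_i\hat x_i^T)^\circ$.

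{\bf Step 2:} Fix disjoint sets $I_1,I_2\subset[N]$ of size $n$. For each set, stack the vectorized $W_i$ as rows, take the best rank-$L$ approximation, and apply a constant-factor $L$-means algorithm \cite{kanungo} to its rows. View the $L$ centers as symmetric matrices and clip their eigenvalues to $[-\rho,\rho]$.

{\bf Step 3:} Assign each $W_i$ with $i\notin I_1$ to the nearest center from $I_1$, and each $W_i$ with $i\in I_1$ to the nearest center from $I_2$. Identify each center from $I_2$ with the nearest center from $I_1$. Distances are in Frobenius norm.

\medskip
There are $d^J\le e^B$ possible messages, and both algorithms run in polynomial time. Their ingredients are familiar. Sending the best-correlated random vector is the protocol of \cite{raz}, and splitting the codebook into sections is borrowed from sparse regression codes \cite{vst}. Projecting before such a step appears in \cite{asi}. The low-rank initialization follows \cite{kk}.

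\section{Main results}\label{sec:main}

We use the semi-random model of \cite{sc,htb}, with random labels. Let $S_1,\dots,S_L\subset\R^m$ be $d$-dimensional subspaces with orthonormal bases $U_\ell$. The data are
\[
y_i=U_{\ell_i}a_i+e_i,\qquad i\in[N],
\]
where $\ell_i$ is uniform on $[L]$, $a_i$ is uniform on the unit sphere of $\R^d$, $e_i\sim\mathcal N(0,(\sigma^2/m)I)$, and all these variables are independent. The affinity between two subspaces is $\aff(S_k,S_\ell)=\|U_k^TU_\ell\|_F/\sqrt d$. Let $\mathcal A_\kappa$ be the set of arrangements whose pairwise affinities are at most $\kappa$. The clustering error $\CE$ is the fraction of wrong labels, minimized over permutations of $[L]$.

Throughout, $L\ge2$, $\kappa\in(0,1)$, $\sigma\ge0$, and $\epsilon\in(0,1)$ are fixed. We let $d\to\infty$, with $m$, $N$, $B$, the scheme, and the arrangement depending on $d$. We start with the converse.

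\begin{theorem}\label{thm:conv}
Suppose that $m\gg d$, $\sqrt d\ll B\ll d$, and $\Gamma\le(1-\epsilon)\log N$. For every scheme of rate $B$ there is an arrangement in $\mathcal A_\kappa$ for which
\[
\P\big[\CE\ge e^{-(1+\epsilon)\Gamma}\big]\to1 .
\]
This remains true if the decoder is given the subspaces.
\end{theorem}

The scheme of Section~\ref{sec:alg} attains this bound without knowing the subspaces.

\begin{theorem}\label{thm:ach}
Suppose that $\sqrt d\ll B\ll d$ and $N\gg d\log d$. For the scheme of Section~\ref{sec:alg}, uniformly over $m$ and over $\mathcal A_\kappa$,
\[
\P\big[\CE\le e^{-(1-\epsilon)\Gamma}\big]\to1 .
\]
\end{theorem}

A scheme of rate $B$ also has every larger rate, and $\CE<1/N$ means $\CE=0$. Applying the theorems at the rates $(1\pm\epsilon)B^\star$ gives the threshold.

\begin{corollary}\label{cor:thr}
Suppose that $m\gg d$, $N\gg d\log d$, and $\log N\ll d$, and let
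\[
B^\star=(1+\sigma^2)\sqrt{\frac{2d\log N}{1-\kappa^2}} .
\]
If $B\ge(1+\epsilon)B^\star$, a polynomial-time scheme of rate $B$ has $\inf_{\mathcal A_\kappa}\P[\CE=0]\to1$. If $B\le(1-\epsilon)B^\star$, every scheme of rate $B$ has $\inf_{\mathcal A_\kappa}\P[\CE=0]\to0$.
\end{corollary}

To leading order, neither ignorance of the subspaces nor the restriction to polynomial time costs any rate. The hard arrangements in Theorem~\ref{thm:conv} are random subspaces with a common intersection, like those in the synthetic experiments of \cite{htb}.

Our encoder works with $p\ll d$. As observed in \cite{htb}, the projected points then no longer lie in distinct subspaces. Their covariance matrices still differ slightly from cluster to cluster, and this is what the decoder uses.

We next state the inequality behind Theorem~\ref{thm:conv}. For $F\colon\R^m\to\R$ and $G\in\R^{m\times k}$, define
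\[
\Rad F(G)=\E_aF(Ga),\qquad a\text{ uniform on the unit sphere of }\R^k .
\]
If $F$ is the likelihood of a message given the point, then $\Rad F$ plays the role of its likelihood given the subspace. A decoder can only be reliable if this likelihood is very small for most subspaces. The next theorem limits how small it can be.

\begin{theorem}\label{thm:rev}
Let $\alpha<1$, $\alpha\ne0$, $\theta\in(0,1]$, and $\tau=3\log(2/\theta)$. Suppose that $64(1-\alpha)(b+\tau)\le\theta k$. Then, for every $m$, every measurable $F\colon\R^m\to[1,e^b]$, and Gaussian $G\in\R^{m\times k}$,
\[
\|\Rad F(G)\|_\alpha\ \ge\ \exp\Big(-(1+\theta)^5(1-\alpha)\frac{(b+\tau)^2}{k}\Big)\,\E F .
\]
\end{theorem}

This is a counterpart of Borell's reverse hypercontractive inequality \cite{borell}, with a loss quadratic in $b$. The proof uses stochastic calculus, as does Neveu's proof of hypercontractivity \cite{neveu}. The new element is to weight each direction $a$ by the information it has accumulated. Theorems~\ref{thm:rev}, \ref{thm:conv}, and \ref{thm:ach} are proved in Appendices~\ref{app:rev}, \ref{app:conv}, and \ref{app:ach}, respectively.

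Our clustering results are asymptotic. They do not determine the threshold for growing $L$, for unequal subspace dimensions, or for $N=O(d\log d)$. They also do not cover encoders that learn from the data, such as principal component analysis. Some restriction of this kind is necessary, since an encoder that knows the subspaces can simply send its estimate of the label.

\section{Impact of privacy constraints and noisy storage}

Privacy is one of the motivations for compression named in \cite{htb}. A scheme is \emph{$\varepsilon$-locally differentially private} if, for every seed, its encoders satisfy $Q_i(\cdot|y)\le e^\varepsilon Q_i(\cdot|y')$ for all $y,y'$. The messages may be arbitrarily long.

\begin{corollary}
Corollary~\ref{cor:thr} remains true with ``scheme of rate $B$'' replaced by ``$B$-locally differentially private scheme''.
\end{corollary}

\begin{proof}
A $B$-private encoder satisfies \eqref{eq:rate} with $\pi=Q(\cdot|0)$, which gives the converse. For the other direction, run our scheme at rate $B'=(1+\epsilon/2)B^\star$, and replace each message by a uniformly random one with probability $N^{-2}$. Whp no message is replaced. Each message has probability at least $N^{-2}e^{-B'}$ under every input. The scheme is therefore $(B'+2\log N)$-private, and $\log N\ll B^\star$.
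\end{proof}

The converse also limits nonlinear \emph{dimensionality} reduction. Let $\psi\colon\R^m\to\R^p$ be any measurable map with $|\psi|^2\le sp$, and suppose that $\psi(y)$ is stored with additive $\mathcal N(0,I)$ noise. Since $|u-\psi|^2/2\ge|u|^2/4-|\psi|^2/2$, condition \eqref{eq:rate} holds with $\pi=\mathcal N(0,2I)$ and $B=p(s+\log2)/2$. Under the assumptions of Corollary~\ref{cor:thr}, error-free clustering therefore requires $p\ge(2-o(1))B^\star/(s+\log2)$.

\appendix

\section{Proof of Theorem \ref{thm:rev}}\label{app:rev}

We first bound the correlation between a vector field on the sphere and the position $a$.

\begin{lemma}\label{lem:weight}
Let $a$ be uniform on the unit sphere of $\R^k$, and let $\theta,\tau$ be as in Theorem~\ref{thm:rev}. Let $\Lambda(a)\ge0$ be bounded, and let $0\le w(a)\le e^{\Lambda(a)}$ with $\E_aw=1$. For every bounded $v(a)\in\R^m$,
\[
\big\|\E_a[w\,va^T]\big\|_F^2\le(1+2\theta)\,\frac2k\,\E_a\big[w\,(\Lambda+\tau)|v|^2\big].
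\]
\end{lemma}

\begin{proof}
Fix a unit vector $e$ and put $X=k\ip ae^2/2$. The even moments of $\sqrt k\ip ae$ are at most those of $\mathcal N(0,1)$, so $\E[Xe^{sX}]\le\frac12(1-s)^{-3/2}$ for $0\le s<1$. Where $X>(1+\theta)(\Lambda+\tau)$, we have $w\le e^{X/(1+\theta)-\tau}$. Since $\tau\ge1$, it follows that
\[
\E_a\frac{wX}{\Lambda+\tau}\le1+\theta+e^{-\tau}\,\E\big[Xe^{X/(1+\theta)}\big]\le1+\theta+\tfrac12(\theta/2)^{3/2}\le1+2\theta .
\]
By the Cauchy--Schwarz inequality, each coordinate $v_i$ satisfies
\[
\big(\E_a[wv_i\ip ae]\big)^2\le(1+2\theta)\tfrac2k\,\E_a[w(\Lambda+\tau)v_i^2].
\]
Maximize over $e$ and then sum over $i$.
\end{proof}

Let $(G_s)_{0\le s\le1}$ be a Brownian motion in $\R^{m\times k}$ with $G_1=G$. For each unit vector $a$, $G_sa$ is a standard Brownian motion in $\R^m$. Put $F_s(x)=\E F(x+\sqrt{1-s}\,\zeta)$ with $\zeta$ Gaussian, and
\[
h_s(a)=\log F_s(G_sa)\in[0,b],\qquad v_s(a)=(\nabla\log F_s)(G_sa).
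\]
On each interval $[0,s_1]$ with $s_1<1$, the function $F_s$ is smooth with bounded derivatives. This justifies It\^o's formula and its interchange with $\E_a$. As $F_s(G_sa)$ is a martingale,
\[
dh_s=\ip{v_s}{dG_s\,a}-\tfrac12|v_s|^2ds .
\]

Set $c=(1+\theta)^5(1-\alpha)/k$ and $\Lambda(h)=h+c(h+\tau)^2$. The hypothesis gives $2c(b+\tau)\le\theta$. Hence, for $h\in[0,b]$,
\begin{equation}\label{eq:Lambda}
1\le\Lambda'\le1+\theta,\qquad \Lambda+\tau\le(1+\theta)(h+\tau),\qquad \Lambda'^2-\Lambda'+\Lambda''\ge2c(h+\tau).
\end{equation}
Define $Z_s=\E_ae^{\Lambda(h_s(a))}\ge1$ and $w_s(a)=e^{\Lambda(h_s(a))}/Z_s$. It\^o's formula yields
\[
\frac{dZ_s}{Z_s}=\ip{V_s}{dG_s}+\tfrac12D_s\,ds,
\]
where
\[
V_s=\E_a[w_s\Lambda'(h_s)v_sa^T],\qquad D_s=\E_a\big[w_s(\Lambda'^2-\Lambda'+\Lambda'')(h_s)\,|v_s|^2\big].
\]
Since $Z_s\ge1$, Lemma~\ref{lem:weight} applies to $w_s$ and the vector field $\Lambda'(h_s)v_s$. Together with \eqref{eq:Lambda} and $1+2\theta\le(1+\theta)^2$, it gives
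\[
(1-\alpha)\|V_s\|_F^2\le 2c\,\E_a\big[w_s(h_s+\tau)|v_s|^2\big]\le D_s .
\]
The drift of $Z_s^\alpha/\alpha$ is $\frac12Z_s^\alpha\big(D_s-(1-\alpha)\|V_s\|_F^2\big)\ge0$. So $Z_s^\alpha/\alpha$ is a submartingale. For either sign of $\alpha$ this implies $\|Z_{s_1}\|_\alpha\ge Z_0\ge\E F$.

Let $s_1\to1$. For each $a$, the bounded martingale $F_s(G_sa)$ converges to $F(Ga)$. Thus $Z_{s_1}\to Z_1$ in $L^1$, and all these variables lie in a fixed compact subset of $(0,\infty)$. Hence $\|Z_1\|_\alpha\ge\E F$. The theorem follows from $Z_1\le e^{c(b+\tau)^2}\Rad F(G)$. \qed

\medskip
We use the theorem in the following form.

\begin{lemma}\label{lem:rev}
Fix $\alpha<1$, $\alpha\neq0$. Let $b\ll k$ and $K=b^2/k\to\infty$, and put $\delta=e^{-\sqrt{bK}}$, so that $K\ll\log(1/\delta)\ll b$. Uniformly over $m$ and over $F\colon\R^m\to[0,e^b]$ with $\E F=1$,
\[
\|\Rad F(G)+\delta\|_\alpha\ge e^{-(1-\alpha+o(1))K}.
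\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:rev} to $1+F/\delta\le e^{(1+o(1))b}$, and let $\theta\to0$ slowly.
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

We lower-bound the overlap between the message distributions of two clusters. We do so first for independent random subspaces and then for intersecting subspaces with noise. The last step turns overlap into clustering errors. Asymptotic statements below hold for arbitrary sequences of encoders, and hence uniformly over encoders.

\subsection{Information about one component of a point}

The following lemma expresses that a component carrying a fraction $\beta$ of the energy receives at most a fraction $\beta$ of the rate. We need Nelson's hypercontractivity theorem \cite{nelson,neveu}: if $x,x'$ are jointly Gaussian vectors with $\E[x'x^T]=rI$, then, for $F\ge0$ and $\lambda>0$,
\begin{equation}\label{eq:nelson}
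\big\|\E[F(x)\,|\,x']\big\|_{1+\lambda}\le\|F\|_{1+r^2\lambda},\qquad \E[F(x)F(x')]\le\|F\|_{1+|r|}^2 .
\end{equation}

\begin{lemma}\label{lem:share}
Let $0\le F\le e^b$ with $\E F\le1$. Let $H\in\R^{m\times q}$ and $x,\zeta\in\R^m$ be Gaussian, let $a$ be uniform on the unit sphere of $\R^q$, and let $r=(r_0,r_1,r_2)$ be a random unit vector with $r_1^2\le\beta$, all independent. Put
\[
\tilde F(H,x)=\E_{r,a,\zeta}F(r_0Ha+r_1x+r_2\zeta).
\]
Then, for $\lambda\in(0,1]$ and every $b'$,
\[
\E\big[\tilde F\,1\{\tilde F>e^{b'}\}\big]\le4\exp\big(\lambda(1+\lambda)\beta b-\lambda b'+2b^2/q\big).
\]
\end{lemma}

\begin{proof}
The left side is at most $e^{-\lambda b'}\E\tilde F^{1+\lambda}$. In bounding this moment we may fix $r$, by Jensen's inequality. For fixed $x$, let $T(z)=\E_\zeta F(r_0z+r_1x+r_2\zeta)$ and $\bar T(x)=\E T$. Then $\tilde F=\Rad T(H)$, and $\|T\|_{1+s}\le e^{bs}(\bar T\vee1)$ for $s\ge0$. With $a'$ an independent copy of $a$, the second inequality in \eqref{eq:nelson} gives
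\[
\E_H\tilde F^2\le(\bar T\vee1)^2\,\E e^{2b|\ip a{a'}|}\le2e^{2b^2/q}(\bar T\vee1)^2 .
\]
Hence $\E\tilde F^{1+\lambda}\le2e^{2b^2/q}(1+\E\bar T^{1+\lambda})$. By the first inequality in \eqref{eq:nelson}, $\|\bar T\|_{1+\lambda}\le\|F\|_{1+\beta\lambda}\le e^{\beta\lambda b}$.
\end{proof}

\subsection{Two independent random subspaces}

\begin{proposition}\label{prop:indep}
Let $b\ll k$ and $K=b^2/k\to\infty$. Let $\pi$ be a measure of mass at most one, and let $F_u(x)\in[0,e^b]$ be jointly measurable, with
\[
\int F_u(x)\,\pi(du)\le1\ \text{ for all }x,\qquad \int\E F_u\,\pi(du)\ge\tfrac12 .
\]
Let $G,G'\in\R^{m\times k}$ be independent Gaussian matrices. For every fixed $\eta\in(0,1)$, whp,
\[
\int\Rad F_u(G)\wedge\Rad F_u(G')\,\pi(du)\ge e^{-(1/2+2\eta)K}.
\]
\end{proposition}

\begin{proof}
Discard all $u$ with $\E F_u<1/4$, and move the factor $\E F_u$ from $F_u$ into $\pi$. This adds $\log4$ to $b$, which changes $K$ by a factor $1+o(1)$. We may thus assume that $\E F_u=1$ and that $\pi$ has mass in $[1/4,1]$.

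Set $\lambda=3/\eta$ and $\gamma=1/(74\lambda(1+\lambda))$, so that $3\gamma<\eta/2$. Write $G=[H\ \, H_*]$, where $H_*$ has $j=\lceil\gamma k\rceil$ columns, and split $G'$ in the same way. A uniform unit vector in $\R^k$ can be written as $(\sqrt{1-r^2}\,a_0,\,ra_1)$, with $r,a_0,a_1$ independent and $a_0,a_1$ uniform unit vectors. Whp $\gamma/2\le r^2\le2\gamma$. From now on $r$ is conditioned on this event. Define
\[
f_u(G)=\E_{r,a_0,a_1}F_u\big(\sqrt{1-r^2}\,Ha_0+rH_*a_1\big),\qquad g_u(H)=\E_{H_*}f_u(G),
\]
and
\[
\Omega(H,H')=\int g_u(H)\wedge g_u(H')\,\pi(du)\le1 .
\]
For large $k$ we have $f_u\le2\Rad F_u$. In $g_u$, the columns $H_*$ have become additive Gaussian noise.

\paragraph{Step 1: the mean of $\Omega$.}
The function $g_u$ is the transform $\Rad$, with $k-j$ columns, of a function with mean one and values in $[0,e^b]$. Since $b^2/(k-j)\le(1+2\gamma)K$, Lemma~\ref{lem:rev} with $\alpha=1/2$ gives
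\[
(\E\sqrt{g_u})^2\ge e^{-(1/2+\gamma+o(1))K}.
\]
Let $\phi(t)=\P[g_u>t]\le1\wedge t^{-1}$. The Cauchy--Schwarz inequality on $[e^{-2K},e^{2K}]$ yields
\[
\E\sqrt{g_u}=\int_0^\infty\frac{\phi(t)}{2\sqrt t}\,dt\le2e^{-K}+\Big(K\int_0^\infty\phi^2\,dt\Big)^{1/2}.
\]
By independence, $\int\phi^2dt=\E[g_u(H)\wedge g_u(H')]$. Therefore
\begin{equation}\label{eq:mean}
\E\,\Omega\ge e^{-(1/2+\gamma+o(1))K}.
\end{equation}

\paragraph{Step 2: typical values of $\Omega$.}
Let $P_H$ be the law of $\sqrt{1-r^2}\,Ha_0+r\zeta$ for fixed $H$. We claim that, for $\|M\|_F\le3\sqrt K$ and $0\le\psi\le1$,
\begin{equation}\label{eq:shift}
\int\psi\,dP_{H+M}\le e^{\gamma K}\int\psi\,dP_H+e^{-2K}.
\end{equation}
Given $r$ and $a_0$, the log-likelihood ratio of the two laws is distributed as $\mathcal N(s^2/2,s^2)$ under $P_{H+M}$, where $s^2\le2|Ma_0|^2/\gamma$. The ratio $|Ma_0|^2/\|M\|_F^2$ is a convex combination of squared coordinates of $a_0$ in an orthonormal basis. So Jensen's inequality gives
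\[
\E\exp\big((k-j)|Ma_0|^2/(4\|M\|_F^2)\big)\le\sqrt2 .
\]
Hence $|Ma_0|^2\le9Kb/k=o(K)$, except with probability $2e^{-b/8}$. When $s^2=o(K)$, the log-likelihood ratio exceeds $\gamma K$ with probability at most $e^{-3K}$. As $b\gg K$, this proves \eqref{eq:shift}.

Now $\Omega(H,H')$ is the minimum, over sets $\mathcal D$ of messages, of $\int\psi_{\mathcal D}\,dP_H+\int\psi_{\mathcal D^c}\,dP_{H'}$, where $\psi_{\mathcal D}=\int_{\mathcal D}F_u\,\pi(du)\le1$. By \eqref{eq:shift}, moving $(H,H')$ by at most $3\sqrt K$ raises $\Omega$ to at most $e^{\gamma K}\Omega+2e^{-2K}$.

Suppose that the set $\{\Omega\le e^{-(1/2+3\gamma)K}\}$ has probability bounded away from zero along a subsequence. By Gaussian isoperimetry \cite{blm}, its $3\sqrt K$-neighborhood has probability at least $1-e^{-2K}$. Then $\E\Omega\le e^{-(1/2+2\gamma)K}+3e^{-2K}$, which contradicts \eqref{eq:mean}. We conclude that
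\begin{equation}\label{eq:typical}
\Omega\ge e^{-(1/2+3\gamma)K}\qquad\text{whp.}
\end{equation}

\paragraph{Step 3: restoring the columns $H_*$.}
We show that, for every $u$,
\begin{equation}\label{eq:bad}
\E\big[g_u\,1\{f_u<e^{-\eta K}g_u\}\big]\le3e^{-2K}.
\end{equation}
Put $\tilde F(x)=\E_{r,a_0}F_u(\sqrt{1-r^2}\,Ha_0+rx)$. Then $f_u=\Rad\tilde F(H_*)$ and $g_u=\E_x\tilde F$. Let $\hat F=\tilde F\wedge e^{5\gamma b}$ and $\hat g=\E_x\hat F$. Lemma~\ref{lem:share}, with $\beta=2\gamma$ and its parameter $\lambda$ equal to one, gives
\[
\E[g_u-\hat g]\le4e^{-\gamma b+4K}\le\tfrac12e^{-2K}.
\]
We split the expectation in \eqref{eq:bad} according to $H$. The event $g_u<e^{-2K}$ contributes at most $e^{-2K}$. So does the event $\hat g<g_u/2$, because on it $g_u\le2(g_u-\hat g)$.

For all other $H$, the function $\hat F/\hat g$ has mean one and is at most $2e^{5\gamma b+2K}\le e^{6\gamma b}$. Apply Lemma~\ref{lem:rev} to it, with $j$ columns and $\alpha=-\lambda$, noting that $(6\gamma b)^2/j=(36\gamma+o(1))K$. If $f_u<e^{-\eta K}g_u$, then $\Rad(\hat F/\hat g)(H_*)+\delta\le3e^{-\eta K}$. By Markov's inequality, the conditional probability of this event is at most
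\[
3^\lambda\exp\big(-\lambda\eta K+37\gamma\lambda(1+\lambda)K\big)=3^\lambda e^{-5K/2}\le e^{-2K}.
\]
Since $\E g_u=1$, this proves \eqref{eq:bad}.

By \eqref{eq:bad} and Markov's inequality, whp $\int g_u1\{f_u<e^{-\eta K}g_u\}\,d\pi\le e^{-K}$ for both $G$ and $G'$. On this event,
\[
\int f_u(G)\wedge f_u(G')\,d\pi\ge e^{-\eta K}(\Omega-2e^{-K}).
\]
The proposition follows from \eqref{eq:typical}, $3\gamma<\eta/2$, and $f_u\le2\Rad F_u$.
\end{proof}

\subsection{Intersecting subspaces and noise}

Fix $\kappa_0\in(0,\kappa)$, and let $d_0=\lfloor\kappa_0^2d\rfloor$ and $k=d-d_0$. Draw independent Gaussian matrices $G_0\in\R^{m\times d_0}$ and $G_1,\dots,G_L\in\R^{m\times k}$. Set
\[
S_0=\mathrm{span}\,G_0,\qquad S_\ell=\mathrm{span}\,[G_0\ G_\ell],\qquad \mathcal S=(S_0,\dots,S_L).
\]
For distinct $\ell,\ell'\in[L]$, the variable $d\cdot\aff^2(S_\ell,S_{\ell'})-d_0$ is nonnegative and has mean $k^2/(m-d_0)=o(d)$. So the arrangement lies in $\mathcal A_\kappa$ whp.

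Given $\mathcal S$, let $\mu_\ell$ be the law of a data point with label $\ell$, and let $Q\mu_\ell$ be the law of its message under an encoder $Q$. Let $\mathrm{Ov}(Q)$ be the total mass of $Q\mu_1\wedge Q\mu_2$.

\begin{proposition}\label{prop:overlap}
Let $m\gg d$ and $\sqrt d\ll B\ll d$. If $\kappa_0$ is sufficiently close to $\kappa$, then every encoder $Q$ of rate $B$ satisfies $\mathrm{Ov}(Q)\ge e^{-(1+\epsilon/2)\Gamma}$ whp.
\end{proposition}

\begin{proof}
\emph{A Gaussian surrogate for a data point.} Fix $\ell$. Let $x_0=G_0a_0$ and $x_1=G_\ell a_1$, with independent uniform unit vectors $a_0,a_1$. Then $x_0$ and $x_1$ are Gaussian, and $x_1$ is independent of $(G_0,a_0)$. Independently, let $\zeta$ be Gaussian and let $t$ be uniform on $[t_0,t_0+d^{-1/2}]$, where
\[
t_0=\frac{d_0(m-d)}{km}\to\frac{\kappa_0^2}{1-\kappa_0^2}.
\]
Define
\[
x=\frac{\sqrt t\,x_0+x_1}{\sqrt{1+t}},\qquad
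y^*=\begin{cases}x/|x|,&\sigma=0,\\ (x+\sigma\zeta)/\sqrt m,&\sigma>0.\end{cases}
\]
We construct an event $\mathcal G$, determined by $(G_0,a_0,x_1,t,\zeta)$, that holds whp and satisfies
\begin{equation}\label{eq:dom}
\P[y^*\in\cdot\,,\ \mathcal G\mid\mathcal S]\le O(\Gamma)\,\mu_\ell(\cdot).
\end{equation}

Let $P_0$ be the orthogonal projection onto $S_0$, and consider
\[
R=\frac{|P_0x|^2}{|x-P_0x|^2}=\frac{t|x_0|^2+2\sqrt t\ip{x_0}{x_1}+|P_0x_1|^2}{|x_1-P_0x_1|^2}.
\]
Let $\mathcal G_1$ be the event that $|x_0|^2$, $\ip{x_0}{x_1}$, $|P_0x_1|^2$, and $|x_1-P_0x_1|^2$ are within $m/\sqrt d$ of $m$, $0$, $d_0$, and $m-d_0$, respectively. It holds whp because $m/\sqrt d\gg\sqrt m$. On $\mathcal G_1$ we have $R=d_0/k+O(d^{-1/2})$ and $\partial R/\partial t=1+o(1)$. Hence the law of $R$, restricted to $\mathcal G_1$, has density at most $2\sqrt d$ and is supported on an interval $d_0/k+O(d^{-1/2})$.

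For a uniform unit vector in $S_\ell$, the corresponding ratio is a quotient $\chi^2_{d_0}/\chi_k^2$ of independent variables. By Stirling's formula, its density on that interval is at least a constant times $\sqrt d$.

Given $S_0$, the subspaces other than $S_\ell$ are independent of $(G_0,G_\ell)$. Rotations act transitively on the pairs $S_0\subset S_\ell$. So $(R,1_{\mathcal G_1})$ is independent of $\mathcal S$, and the conditional law of $(x/|x|,1_{\mathcal G_1})$ is invariant under orthogonal maps preserving $S_0$ and $S_\ell$. An invariant measure on the unit sphere of $S_\ell$ is determined by the distribution of $R$. Therefore the conditional law of $x/|x|$, restricted to $\mathcal G_1$, is at most a constant times the uniform law. For $\sigma=0$ this proves \eqref{eq:dom} with $\mathcal G=\mathcal G_1$.

For $\sigma>0$, condition on $x$. The density of $y^*$ relative to $\mathcal N(x/|x|,\sigma^2I/m)$, evaluated at $y^*$, is $\exp(\ip s\zeta+|s|^2/2)$ with $s=(x-\sqrt m\,x/|x|)/\sigma$. As $x$ is Gaussian, $|s|$ is bounded in probability. Since $\Gamma\to\infty$, the event $\mathcal G_2$ that this density is at most $\Gamma$ holds whp. Now \eqref{eq:dom} holds with $\mathcal G=\mathcal G_1\cap\mathcal G_2$.

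\emph{The rate available to $x_1$.} In both cases $y^*$ is a fixed function of the Gaussian vector
\[
z=\frac{x+\sigma\zeta}{\sqrt{1+\sigma^2}}=r_0G_0a_0+r_1x_1+r_2\zeta .
\]
The unit vector $(r_0,r_1,r_2)$ depends only on $t$, and uniformly in $t$,
\[
r_1^2\to\beta:=\frac{1-\kappa_0^2}{1+\sigma^2}.
\]
Let $q_u(z)\le e^B$ be the density of $Q(\cdot|y^*)$ with respect to the measure $\pi$ in \eqref{eq:rate}. Put
\[
\bar\pi(du)=\E q_u\,1\{\E q_u\ge1/B\}\,\pi(du),\qquad F_u=q_u/\E q_u .
\]
The mass of $\bar\pi$ lies in $[1-1/B,1]$, and $F_u\le Be^B$ for the retained $u$. Fix $\eta\in(0,1)$, let $b=(1+\eta)\beta B$, and, given $G_0$, define
\[
F_u^*(x_1)=\E_{t,a_0,\zeta}\big[F_u(z)1_{\mathcal G}\big]\wedge e^b .
\]
This function does not depend on $\ell$, and $\int F_u^*\,d\bar\pi\le1$ everywhere. By Lemma~\ref{lem:share} with $\lambda=\eta/2$, the expected mass lost by truncating at $e^b$ is at most
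\[
4\exp\big(-(\eta^2/4-o(1))\beta B+O(B^2/d)\big)=o(1).
\]
Hence $\E\int F_u^*(x_1)\,d\bar\pi\to1$. So whp $G_0$ is such that $(F_u^*,\bar\pi)$ satisfies the hypotheses of Proposition~\ref{prop:indep}, with
\[
K=\frac{b^2}k=(2+o(1))(1+\eta)^2\,\frac{1-\kappa_0^2}{1-\kappa^2}\,\Gamma .
\]
For $\eta$ small and $\kappa_0$ close to $\kappa$ we obtain, whp,
\[
\Omega^*:=\int\Rad F_u^*(G_1)\wedge\Rad F_u^*(G_2)\,\bar\pi(du)\ge e^{-(1+\epsilon/4)\Gamma}.
\]
Consequently $\E[\Omega^*|\mathcal S]\ge\frac12e^{-(1+\epsilon/4)\Gamma}$ whp. By \eqref{eq:dom},
\[
\E[\Rad F_u^*(G_\ell)\mid\mathcal S]\,\bar\pi(du)\le O(\Gamma)\,Q\mu_\ell(du),\qquad \ell=1,2.
\]
The expectation of a minimum is at most the minimum of the expectations. So $\E[\Omega^*|\mathcal S]\le O(\Gamma)\,\mathrm{Ov}(Q)$, which completes the proof.
\end{proof}

\subsection{From overlap to clustering errors}

Draw $\mathcal S$ independently of the seed and put $e_*=e^{-(1+\epsilon/2)\Gamma}/L$. The hypothesis $\Gamma\le(1-\epsilon)\log N$ gives $Ne_*\to\infty$. By Proposition~\ref{prop:overlap}, the expected fraction of indices $i$ with $\mathrm{Ov}(Q_i)<Le_*$ tends to zero. So whp at least $N/2$ indices have $\mathrm{Ov}(Q_i)\ge Le_*$. Condition on such a seed and such an $\mathcal S$.

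The pairs $(\ell_i,u_i)$ of labels and messages are now independent. Given all messages, the labels are still independent, and any guess for $\ell_i$ is wrong with probability at least $1-\max_\ell\P[\ell_i=\ell\,|\,u_i]$. If $q_1,\dots,q_L$ denote the densities of $Q_i\mu_1,\dots,Q_i\mu_L$, the mean of this probability is
\[
\frac1L\int\Big(\sum_\ell q_\ell-\max_\ell q_\ell\Big)\ge\frac{\mathrm{Ov}(Q_i)}L .
\]
For each fixed permutation of the decoder's output labels, the number of errors therefore stochastically dominates a binomial variable with parameters $\lceil N/2\rceil$ and $e_*$. This holds even if the decoder knows $\mathcal S$. Chernoff's bound and a union bound over permutations give
\[
\P[\CE\le e_*/4]\le L!\,e^{-Ne_*/16}\to0 .
\]
Eventually $e_*/4\ge e^{-(1+\epsilon)\Gamma}$. Since the random arrangement lies in $\mathcal A_\kappa$ whp, some fixed arrangement in $\mathcal A_\kappa$ has the asserted property. \qed

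\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}

We show that the $W_i$ fluctuate around $L$ well-separated matrices, with Gaussian tails in the relevant directions, and that the decoder estimates these matrices accurately. Note that $1\ll\Gamma\ll B\ll p\ll d$ and $\rho\to0$. All estimates are uniform over $m$ and $\mathcal A_\kappa$.

\subsection{The cluster centers}

The encoder is invariant under scaling, so we may put $x=\Phi y/\sqrt{1+\sigma^2}$. Given $\Phi$ and the label $\ell$, this vector is centered, with covariance $\Sigma_\ell=\Phi C_\ell\Phi^T$, where
\[
C_\ell=\frac{U_\ell U_\ell^T/d+\sigma^2I/m}{1+\sigma^2}.
\]
Set $M_\ell=\rho\Sigma_\ell^\circ$. The singular values of a $p\times q$ Gaussian matrix, $q\ge p$, are whp $\sqrt q+O(\sqrt p)$. Hence, whp,
\begin{equation}\label{eq:Phi}
\|\Phi U_\ell\|\le2\sqrt d,\qquad\|\Phi\|\le2\sqrt m,\qquad\|\Sigma_\ell-I\|=O(\sqrt{p/d}).
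\end{equation}
In particular, $\|M_\ell\|\le\rho$ and $\|M_\ell\|_F=O(\rho p/\sqrt d)=O(\sqrt\Gamma)$.

For $k\ne\ell$, the matrix $D=C_k-C_\ell$ satisfies
\[
\|D\|_F^2=\frac{2(1-\aff^2(S_k,S_\ell))}{(1+\sigma^2)^2d}\ge\frac{4\Gamma}{B^2}.
\]
Let $\varphi_1,\dots,\varphi_p$ be the rows of $\Phi$. The sum $\sum_{i\ne j}(\varphi_i^TD\varphi_j)^2$ has mean $p(p-1)\|D\|_F^2$. Its variance is $O(p^3\|D\|_F^4)$, since terms with disjoint index pairs are independent and $\E(\varphi_1^TD\varphi_2)^4\le9\|D\|_F^4$. As $\rho p=2B$, Chebyshev's inequality shows that whp
\begin{equation}\label{eq:sep}
\|M_k-M_\ell\|_F\ge(4-o(1))\sqrt\Gamma\qquad\text{for all }k\ne\ell .
\end{equation}
From now on we fix $\Phi$ satisfying \eqref{eq:Phi} and \eqref{eq:sep}. The pairs $(\ell_i,W_i)$ are then independent.

\subsection{Fluctuations around the centers}

Consider one point with label $\ell$, and let $\bar x=x/|x|$. The encoder's choices depend only on the components of the codewords along $\bar x$. Hence $\hat x=\xi\bar x+z^\perp$, where, given $x$, the vector $z^\perp$ is standard Gaussian on $\bar x^\perp$ and independent of $\xi$. The variable $\xi$ is $J^{-1/2}$ times a sum of $J$ independent maxima of $d$ standard normal variables. It is a $1$-Lipschitz function of these variables and has mean $(1+o(1))\sqrt{2B}$. Adding an independent normal component along $\bar x$ to $z^\perp$, we can write
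\[
\hat x=z+sx,\qquad s=\nu/|x|,\qquad \nu=\xi-\ip z{\bar x},
\]
where $z\in\R^p$ is Gaussian and independent of $x$.

By \eqref{eq:Phi}, $x$ is the image of $\sqrt d\,a$ and an independent Gaussian vector under a linear map of bounded norm. So every $1$-Lipschitz function of $(z,x)$ is subgaussian with a bounded constant. For a centered vector with this property, the Hanson--Wright inequality holds \cite{adamczak}: a quadratic form with matrix $A$ deviates from its mean by $O(\|A\|_F\sqrt t+\|A\|t)$, except with probability $2e^{-t}$.

Let $\mathcal T$ be the event
\[
\big|\nu/\sqrt{2B}-1\big|\le\theta,\qquad\big||x|/\sqrt p-1\big|\le\theta,\qquad|z|\le2\sqrt p .
\]
If $\theta\to0$ slowly enough, concentration gives $\P[\mathcal T^c]\le e^{-c\theta^2B}\le d^{-3}e^{-\Gamma}$ for a constant $c>0$. On $\mathcal T$ we have $s^2=(1+O(\theta))\rho$ and $\|W-M_\ell\|_F=O(p)$.

\begin{lemma}\label{lem:tail}
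Let $A$ be a deterministic symmetric matrix with $\|A\|_F\le1$, and let $T=\ip A{W-M_\ell}$.
\begin{itemize}
\item[(a)] $\E[T^21_{\mathcal T}]=o(\Gamma)$, uniformly in $A$.
\item[(b)] If $\|A\|\ll\Gamma^{-1/2}$, then $\P[T\ge(2-o(1))\sqrt\Gamma]\le e^{-(1-o(1))\Gamma}$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $W-M_\ell$ is traceless, we may replace $A$ by $A^\circ$. This does not increase the Frobenius norm and at most doubles the spectral norm. Then
\[
T=z^TAz+2s\,z^TAx+s^2\big(x^TAx-\tr(A\Sigma_\ell)\big)+(s^2/\rho-1)\ip A{M_\ell}.
\]
On $\mathcal T$, we have $s=o(1)$ and the last term is $o(\sqrt\Gamma)$. The three centered quadratic forms have bounded second moments. This proves (a).

For (b), apply the Hanson--Wright inequality with $t=\Gamma$. Outside an event of probability $O(e^{-\Gamma})$, the last three terms add up to $o(\sqrt\Gamma)$. For the first term, use the bound
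\[
\P\big[z^TAz\ge2\|A\|_F\sqrt t+2\|A\|t\big]\le e^{-t},
\]
valid for traceless symmetric $A$ \cite[Ex.~2.12]{blm}, with a suitable $t=(1-o(1))\Gamma$.
\end{proof}

\subsection{Estimating the centers and assigning the points}

Fix one of the sets $I_1,I_2$. Let $\mathbf W$ and $\mathbf M$ be the matrices whose rows are the vectorized $W_i$ and $M_{\ell_i}$ for $i$ in this set. As $n\le d^2$, whp the event $\mathcal T$ holds for all these points.

The matrix Chernoff inequality \cite[Thm.~5.1.1]{tropp} states that independent positive semidefinite $q\times q$ matrices $X_i$ of norm at most $R$ satisfy $\E\|\sum X_i\|\le2\|\sum\E X_i\|+R\log q$. Apply it to the outer products of the vectorized matrices $(W_i-M_{\ell_i})1_{\mathcal T}$. With Lemma~\ref{lem:tail}(a) and \eqref{eq:p}, the resulting bound is $o(n\Gamma)+O(p^2\log p)=o(n\Gamma)$. So whp
\[
\|\mathbf W-\mathbf M\|^2=o(n\Gamma).
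\]

The matrix $\mathbf M$ has rank at most $L$. The best rank-$L$ approximation $\mathbf W_L$ of $\mathbf W$ therefore satisfies $\|\mathbf W_L-\mathbf M\|_F^2\le8L\|\mathbf W-\mathbf M\|^2$. Let $\hat{\mathbf M}$ be obtained by replacing each row of $\mathbf W_L$ by its center in the approximate $L$-means solution. Since $\mathbf M$ has at most $L$ distinct rows, $\|\hat{\mathbf M}-\mathbf W_L\|_F=O(\|\mathbf M-\mathbf W_L\|_F)$. Thus $\|\hat{\mathbf M}-\mathbf M\|_F^2=o(n\Gamma)$.

Whp each label occurs at least $n/(2L)$ times, so each $M_\ell$ is within $o(\sqrt\Gamma)$ of a center. By \eqref{eq:sep} these centers are distinct. Eigenvalue clipping is the Frobenius projection onto the convex set $\{\|\cdot\|\le\rho\}$, which contains $M_\ell$. After relabeling, the clipped centers therefore satisfy, whp,
\begin{equation}\label{eq:centers}
\|\hat M_\ell-M_\ell\|_F=o(\sqrt\Gamma),\qquad\|\hat M_\ell\|\le\rho,\qquad \ell\in[L].
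\end{equation}
When \eqref{eq:centers} holds for both $I_1$ and $I_2$, the decoder matches the two sets of centers correctly.

Finally, each point is independent of the centers used to assign it. Condition on centers satisfying \eqref{eq:centers}. If a point with label $\ell$ is assigned to $k\ne\ell$, then, with $A=(\hat M_k-\hat M_\ell)/\|\hat M_k-\hat M_\ell\|_F$,
\[
\ip A{W-M_\ell}\ge\tfrac12\|\hat M_k-\hat M_\ell\|_F-\|\hat M_\ell-M_\ell\|_F\ge(2-o(1))\sqrt\Gamma .
\]
Here $\|A\|=O(\rho/\sqrt\Gamma)\ll\Gamma^{-1/2}$. By Lemma~\ref{lem:tail}(b), the point is misassigned with probability at most $Le^{-(1-o(1))\Gamma}$. Markov's inequality, applied to the fraction of misassigned points, gives $\CE\le e^{-(1-\epsilon)\Gamma}$ whp. \qed

\end{document}
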